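\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\Jmin}{J_{\min}}
\newcommand{\Jmax}{J_{\max}}

\title{Phase coexistence and mixing time for the $\vep$-SCA\\
with periodic couplings or update probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic cellular automaton known as the $\vep$-SCA, each Ising spin is selected with probability $\vep_x$, and all selected spins receive a heat-bath update at the same time. For $0<\vep_x<1$ this chain is in general irreversible. We prove that it has a plus phase and a minus phase at all sufficiently low temperatures for two families of nearest-neighbor ferromagnets: (i) on $\Z^d$, $d\ge2$, for any constant $\vep\in(0,1)$ and generic, nearly constant couplings of period three along the diagonal, and (ii) for the standard Ising model on $\Z^2$, if $\vep_x=\vep$ on a certain periodic array of five-site clusters and $\vep_x$ is a sufficiently small constant elsewhere. Both phases survive a small external field of either sign, even though the Gibbs measure in a uniform nonzero field is unique. The mixing time is at least exponential in the side length on a torus, and linear in a box with plus boundary condition. The case in which the couplings and the update probabilities are both constant remains open.
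\end{abstract}

\section{Introduction and main results}

Parallel hardware can update many spins of an Ising model at once. The simplest way to use it is to let a random fraction of the spins perform their usual single-site update simultaneously, with no attempt to keep neighbors from acting together. One hopes that such an algorithm behaves like a faster Glauber dynamics, at least when the fraction is small. We show that it can have a different phase diagram, however small the fraction is.

Let $d\ge2$. Given couplings $J_{x,y}=J_{y,x}>0$ on the nearest-neighbor bonds of $\Z^d$ and external fields $h_x$, the formal Hamiltonian and the cavity fields are
\[
H(\sigma)=-\sum_{\{x,y\}}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,
\qquad
\tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x .
\]
In one step of the $\vep$-SCA, the spins flip independently of one another, the spin at $x$ with probability
\begin{equation}\label{eq:def}
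\frac{\vep_x}{1+e^{\beta\sigma_x\tilde h_x(\sigma)}}.
\end{equation}
We keep the normalization of Fukushima-Kimura et al.~\cite{source}, in which the corresponding Gibbs weight is $e^{-\beta H/2}$. Throughout, the couplings and the update probabilities $\vep_x\in(0,1)$ are periodic. The fields need not be.

The rule \eqref{eq:def}, with a constant $\vep$, was proposed in \cite{source} as an annealing algorithm. It did better in simulations than both the Glauber dynamics and the reversible SCA with pinning parameters, and the authors asked for a mathematical theory of it. The reversible SCA has an explicit equilibrium measure, and its annealing is analyzed in \cite{source,fs26}. Phase transitions for reversible automata can be studied through their Gibbs potentials \cite{dlr02}. No such potential is available for the $\vep$-SCA. To our knowledge, it has not been shown to have two phases for any nearest-neighbor ferromagnet on $\Z^d$ at a positive temperature.

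The main tool for irreversible automata is Toom's stability theorem \cite{toom80}; see also \cite{bs88,bg91,gacs95}. It applies to rules that erase a droplet in a time proportional to its diameter. Bennett and Grinstein \cite{bg85} pointed out that two phases then coexist on an open set of parameters. The standard examples have a preferred direction built into the rule, whereas \eqref{eq:def} uses symmetric couplings. The closest earlier work that we know of is by Stahl, Lake and Khemani \cite{slk26}. They use ratchets and time-periodic Hamiltonians to simulate probabilistic cellular automata, and they study a nearest-neighbor Ising model with two temperatures whose phases withstand a field. Our mechanism is also a ratchet. Here, however, there is one temperature and the Hamiltonian is static. The ratchet is driven only by the occasional simultaneous update of neighboring spins.

Since the couplings are positive, the $\vep$-SCA is monotone. Started from all plus or all minus, it therefore converges to a stationary measure $\nu^+$ or $\nu^-$. For a finite system, let $t_{\rm mix}$ be the first time at which the total-variation distance to equilibrium is at most $1/4$ from every initial state. Given $\eta>0$, we say that the $\vep$-SCA has \emph{stable phases at $(\beta,\eta)$} if there are $c,C>0$ such that, for all fields with $\sup_x\beta|h_x|\le\eta$ and all large $L$:
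\begin{enumerate}[(a)]
\item $\nu^+(\sigma_x=-1)\le\frac1{16}$ and $\nu^-(\sigma_x=+1)\le\frac1{16}$ for all $x\in\Z^d$;
\item $t_{\rm mix}\ge e^{cL}$ on the torus $(\Z/L\Z)^d$, if $L$ is a multiple of the period;
\item $cL\le t_{\rm mix}\le CL$ in a cube of side $L$ with plus boundary condition.
\end{enumerate}
Our results are the following.
\begin{enumerate}[(i)]
\item Let $\vep_x\equiv\vep\in(0,1)$ and $d\ge2$. Suppose that the couplings are nearly constant, depend only on the direction of the bond and on $x_1+\dots+x_d$ modulo $3$, and avoid three hyperplanes. Then there are stable phases for all large $\beta$, with $\eta=\vep(1-\vep)/20$ (Theorem~\ref{thm:couplings}).
\item Let $J_{x,y}\equiv1$ on $\Z^2$. Suppose that $\vep_x=\vep\in(0,1)$ on the array of clusters \eqref{eq:cluster}, and that $\vep_x$ is a sufficiently small positive constant elsewhere. Then there are stable phases for all large $\beta$ and some $\eta>0$ independent of $\beta$ (Theorem~\ref{thm:rates}).
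\end{enumerate}
In a uniform field $h\ne0$ these models have a unique Gibbs measure. Both the continuous-time Glauber dynamics and the fully parallel dynamics $\vep\equiv1$ then have a unique stationary measure (see Section~\ref{sec:comp}). Thus the coexistence in a field is a feature of \emph{partial} synchrony.

We do not settle the case in which both $J_{x,y}$ and $\vep_x$ are constant. The couplings in (i) may be arbitrarily close to a constant, but the temperature required depends on them. Our method needs the inversion symmetry of the lattice to be broken (Remark~\ref{rmk:criterion}(ii)). All our results concern a fixed temperature.

Section~\ref{sec:criterion} reduces (a)--(c) to an estimate on the motion of a flat interface. Sections~\ref{sec:couplings} and~\ref{sec:rates} prove this estimate for (i) and (ii), by different arguments.

\section{A criterion for stable phases}\label{sec:criterion}

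In this section, we show that the phases are stable if a tilted interface recedes while the coordinate interfaces stay in place. We begin with a coupling and some notation.

Attach to every site $x$ and every time step a Bernoulli variable of parameter $\vep_x$, which decides whether $x$ is \emph{updated}, and a uniform variable $U$ on $[0,1]$. All these variables are independent. An updated spin becomes $+1$ if $U\le1/(1+e^{-\beta\tilde h_x(\sigma)})$, and $-1$ otherwise. This realizes \eqref{eq:def}, monotonically in the initial state, the boundary condition and the fields. We call the dynamics with $h_x\equiv-\eta/\beta$ \emph{adverse}.

Write $|\cdot|$ for the sup norm. Fix positive integers $R,T$ and $m_1,\dots,m_d\le R+1$, and define linear forms, with sum zero, by
\[
\ell_0(y)=\sum_{i=1}^dm_iy_i,\qquad \ell_i(y)=-m_iy_i\quad(1\le i\le d).
\]
For $0\le j\le d$, let $\zeta^{x,j}$ be the configuration that is minus exactly on
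\[
\{y:\ell_j(y)<\ell_j(x)+\one_{\{j=0\}}\}.
\]
For $n\ge1$, start the adverse dynamics from $\zeta^{x,j}$ at time $(n-1)T$, in the cube $x+[-R,R]^d$ with minus boundary condition. We call $(x,n)$ a \emph{fault} if, for some $j$, the spin at $x$ is minus at time $nT$. Let $\Phi$ be the set of faults, and let
\[
\varrho=\sup_x\mP\big((x,1)\in\Phi\big).
\]

Two points $(x,n)$ and $(y,k)$ are \emph{adjacent} if $|x-y|\le2R$ and $|n-k|\le1$. Connectedness of sets of points refers to this relation. Put
\[
B=4dR(R+1),\qquad K=(d+1)(B+1).
\]
The next proposition is Toom's combinatorial argument, in the form due to Berman and Simon \cite{bs88} and G\'acs \cite{gacs95}. We include the proof because we need the value of $K$ and we allow an initial droplet.

\begin{prp}\label{prp:toom}
Let $M_0,M_1,\ldots\subset\Z^d$, where $M_0$ is empty or is a cube of side $L$. Suppose that, whenever $n\ge1$, $x\in M_n$ and $(x,n)\notin\Phi$, there are $y_0,\dots,y_d\in M_{n-1}$ with
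\begin{equation}\label{eq:parents}
|y_j-x|\le R,\qquad \ell_j(y_j)\ge\ell_j(x)+\one_{\{j=0\}}.
\end{equation}
Then every $(x,n)$ with $x\in M_n$ belongs to a finite connected set $S\subset\{(y,k):k\le n,\ y\in M_k\}$ such that
\[
|S|\le Kw(S),\qquad\text{where}\quad
w(S)=|S\cap\Phi|+L\,\one_{\{S\text{ meets time }0\}}.
\]
\end{prp}

\begin{proof}
Form an auxiliary graph on the points $(x,n)$ with $x\in M_n$. Join all points of time $0$ to one another. Join each non-fault $(x,n)$ with $n\ge1$ to its \emph{parents} $(y_j,n-1)$, chosen as in \eqref{eq:parents}. An \emph{$n$-component} is a component of this graph restricted to times at most $n$.

Take points $v_0,\dots,v_d$ of time $n$ in one $n$-component. We call them \emph{poles}, and we call $s=\sum_j\ell_j(v_j)$ their \emph{span}, the forms acting on the space coordinate. We claim that the component has a connected subset $S$ containing the poles such that, for some integer $a\ge0$,
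\begin{equation}\label{eq:induction}
|S|\le(d+1)\big(a+w(S)\big),\qquad a+s\le B\big(w(S)-1\big).
\end{equation}
The proposition follows by taking all poles equal to $(x,n)$, so that $s=0$.

We use induction on $n$. If $n=0$, join the poles by $d$ shortest paths in the cube and take $a=0$. Then $w(S)=L$ and $s=\sum_j\ell_j(v_j-v_0)\le B(L-1)$. If $n\ge1$ and the component contains a fault of time $n$, then it consists of this point alone, and \eqref{eq:induction} holds with $a=s=0$.

In the remaining case, let $u_j$ be the $j$-th parent of $v_j$. Deleting the points of time $n$ splits the component into $(n-1)$-components. These are linked into a connected graph by \emph{forks}, that is, by pairs of parents of a common point. In that graph, choose a minimal tree containing the components of $u_0,\dots,u_d$. Suppose it has $k$ components, and hence $k-1$ forks. In each of these components, let the $j$-th pole be $u_j$ if $u_j$ lies there. Otherwise let it be the endpoint of the fork that leads towards $u_j$. By minimality, both endpoints of every fork of the tree are poles.

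For each $j$, each fork $\{z,z'\}$ supplies exactly one $j$-th pole. Since $\sum_j\ell_j=0$ and $|z-z'|\le2R$, its total contribution to the new spans $s_1,\dots,s_k$ is at least $-B$. Therefore
\[
\sum_{i=1}^ks_i\ge\sum_j\ell_j(u_j)-B(k-1)\ge s+1-B(k-1).
\]
Let $(S_i,a_i)$ be given by the induction hypothesis. Put $S=\{v_0,\dots,v_d\}\cup\bigcup_iS_i$ and $a=1+\sum_ia_i$. This set is connected. The $S_i$ are disjoint and at most one of them meets time $0$, so $w(S)=\sum_iw(S_i)$. Adding the inequalities \eqref{eq:induction} for the $S_i$ gives \eqref{eq:induction} for $S$.
\end{proof}

We can now state the criterion.

\begin{thm}\label{thm:criterion}
There is a constant $C_d$, depending only on $d$, such that the $\vep$-SCA has stable phases at $(\beta,\eta)$ whenever
\begin{equation}\label{eq:theta}
\theta\equiv C_dR^{(d+1)(d+3)}\varrho\le\frac1{32}.
\end{equation}
In that case, the probabilities in {\rm(a)} are at most $2\theta$.
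\end{thm}

\begin{proof}
Call a finite connected set $S$ \emph{dense} if $|S|\le4K|S\cap\Phi|$. Call a family of points \emph{separated} if any two of them have different times or are at distance more than $2R$. Separated points are faults independently of one another. Put $Q=4K(4R+1)^d$ and $W=4RQ$.

A dense set $S\ni v$ contains $k=\lceil|S|/Q\rceil$ separated faults. By walking around a spanning tree of $S$, we can order them as $z_1,\dots,z_k$ so that
\begin{equation}\label{eq:length}
\sum_{i=1}^k|z_i-z_{i-1}|\le4R|S|\le Wk,\qquad z_0=v.
\end{equation}
The number of $k$-step sequences from $v$ of total length at most $2Wk$ is at most
\begin{equation}\label{eq:count}
\Big(e\sum_{z\in\Z^{d+1}}e^{-|z|/(2W)}\Big)^k\le\big(C_dR^{(d+1)(d+3)}\big)^k,
\end{equation}
because $W=O(R^{d+3})$. This defines $C_d$. Hence, for $m\ge1$,
\begin{equation}\label{eq:dense}
\mP(v\text{ lies in a dense set of size at least }m)\le2\theta^{\lceil m/Q\rceil}.
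\end{equation}

Let $M_n$ be the set of minus spins of the $\vep$-SCA on $\Z^d$ at time $nT$. These sets satisfy \eqref{eq:parents}. Indeed, if no $y_j$ exists for some $j$, then the configuration at time $(n-1)T$ dominates $\zeta^{x,j}$ in the cube around $x$. So $x\in M_n$ forces $(x,n)\in\Phi$.

To show (a), start from all plus. By Proposition~\ref{prp:toom} and \eqref{eq:dense}, we have $\mP(x\in M_n)\le2\theta$ for all $n$. This gives the bound for $\nu^+$. Reversing all spins and fields gives the bound for $\nu^-$.

To show (b), lift the chain on the torus, started from all plus, to an $L$-periodic process on $\Z^d$. If $x\in M_n$, we again find separated faults satisfying \eqref{eq:length}, with $v=(x,n)$. Let $r=\lfloor L/(8W)\rfloor$. Separated faults in a set of diameter at most $L/4$ still depend on disjoint families of independent variables. So the cases $k\le r$ have total probability at most $2\theta$. If $k>r$, the sequence contains $\lfloor k/r\rfloor\ge k/(2r)$ disjoint blocks of $r$ consecutive points, and one of them has length at most $2Wr\le L/4$. Up to periodicity, there are at most $nL^d$ choices for its first point. By \eqref{eq:count},
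\[
\mP(x\in M_n)\le2\theta+nL^d\theta^r.
\]
This is at most $1/8$ for all $n\le32^r/(16L^d)$. The symmetric bound holds from all minus. Up to that time the two laws are at distance at least $3/4$, which proves (b).

The lower bound in (c) follows from (a) and monotonicity, because the central spin does not feel the boundary before time $L/3$. For the upper bound, put $n=2KL$ and couple the two chains in the cube that start from all plus and all minus. The second one dominates the chain on $\Z^d$ whose initial minus set $M_0$ is the cube. Suppose that the two chains disagree at $x$ at time $nT$. Tracing the disagreement backwards gives points $v_k=(x_k,k)$, $0\le k\le n$, with $x_n=x$, $x_k\in M_k$ and $|x_k-x_{k-1}|\le T$.

These steps can be longer than $R$, so we allow for $T$ in the count. Apply Proposition~\ref{prp:toom} to $v_n$ and call the resulting set $S_1$. Apply it next to the last $v_k$ that is strictly earlier than all of $S_1$, and continue until time $0$ is reached. The sets $S_1,S_2,\dots$ occupy disjoint time intervals that cover $[0,n]$. If they contain $f$ faults in total, then
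\begin{equation}\label{eq:cover}
n+1\le\sum_i|S_i|\le K(f+L).
\end{equation}
Thus $f\ge L$. If $T\le2R$, the union of the $S_i$ and the $v_k$ is connected and has at most $2K(f+L)\le4Kf$ points, so it is dense. By \eqref{eq:dense}, the two chains then disagree somewhere with probability at most $2L^d\theta^{n/Q}$, which tends to zero. Hence $t_{\rm mix}\le2KLT$ for large $L$.

If $T>2R$, we use the following convention, which is part of the definition of $\Phi$ and $\varrho$ in that case: $(x,n)$ is also a fault if
\begin{equation}\label{eq:fastpath}
\parbox{0.8\textwidth}{some self-avoiding nearest-neighbor path of $R$ sites, ending at $x$, has its sites updated at strictly increasing times between $(n-1)T$ and $nT$.}
\end{equation}
This event depends only on the variables in the cube around $x$, so everything above remains valid. Disagreement travels along self-avoiding paths that are updated at increasing times. If $|x_k-x_{k-1}|>2R$, add to the union above the sites of such a path from $x_{k-1}$ to $x_k$, except the first $R$ of them, all with time coordinate $k$. Every added point is a fault by \eqref{eq:fastpath}, and the added points connect $v_{k-1}$ to $v_k$. Adding faults preserves the inequality $|S|\le4K|S\cap\Phi|$. So we again obtain a dense set, and the same bound follows.
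\end{proof}

\begin{rmk}\label{rmk:criterion}
\begin{enumerate}[(i)]
\item In \eqref{eq:count} we count only the positions of the faults, and not the set that connects them. This makes the threshold in \eqref{eq:theta} polynomial in $R$. That is needed in Section~\ref{sec:couplings}, where $R$ grows exponentially with $\beta$.
\item Suppose that the couplings and the update probabilities are invariant under the point reflection in a site $x$. This reflection, followed by spin reversal, maps $\zeta^{x,0}$ to a larger configuration. At zero field, monotonicity then shows that the spin at $x$ is minus with probability at least $1/2$. Hence $\varrho\ge1/2$, and the criterion cannot hold.
\end{enumerate}
\end{rmk}

\section{Stable phases for periodic couplings}\label{sec:couplings}

In this section, $\vep_x\equiv\vep$. Let $\lev(x)=x_1+\dots+x_d$ be the \emph{level} of $x$. Suppose that
\[
J_{x,x+e_i}=J^{(i)}_{\lev(x)},\qquad J^{(i)}_{k+3}=J^{(i)}_k,
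\qquad\text{and put}\quad \Sigma_k=\sum_{i=1}^dJ^{(i)}_k .
\]
Let $\Jmin$ and $\Jmax$ be the smallest and the largest of these $3d$ couplings.

\begin{thm}\label{thm:couplings}
Let $d\ge2$ and $\vep\in(0,1)$. Suppose that $\Sigma_0,\Sigma_1,\Sigma_2$ are distinct and that
\begin{equation}\label{eq:near}
\Jmax\le\Big(1+\frac1{10d^3}\Big)\Jmin .
\end{equation}
Let $\eta=\vep(1-\vep)/20$. There is $\beta_0$, depending on $d$, $\vep$ and the couplings, such that the $\vep$-SCA has stable phases at $(\beta,\eta)$ for all $\beta\ge\beta_0$. The probabilities in {\rm(a)} are $O(e^{-\beta\Jmin/10})$.
\end{thm}

\begin{proof}
Constants may depend on $d$, $\vep$ and the couplings, and $o(1)$ refers to $\beta\to\infty$. The three numbers $\Delta_k=\Sigma_k-\Sigma_{k-1}$ are nonzero and add up to zero. The map $x\mapsto-x$ reverses their signs. After applying it if necessary, and after a translation, we may assume that
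\[
\Delta_1>0,\qquad\Delta_2>0,\qquad\Delta_0=-\Delta,\quad\text{where }\Delta=\Delta_1+\Delta_2 .
\]
We number the axes so that $J^{(i)}_2-J^{(i)}_1$ is smallest for $i=1$. Then
\begin{equation}\label{eq:anti}
\Delta_2-2\big(J^{(1)}_2-J^{(1)}_1\big)\ge\Big(1-\frac2d\Big)\Delta_2\ge0 .
\end{equation}
We apply Theorem~\ref{thm:criterion} with $R=T=\lceil e^{2\beta\Delta}\rceil$, $m_1=1$ and $m_2=\dots=m_d=T+1$. The boundary of the cube cannot influence its center within $T$ steps.

\emph{Reduction to one row.}
Define the \emph{truncated} dynamics from the adverse one by letting an updated spin follow the strict majority of its $2d$ neighbors whenever there is one. It is still monotone. By \eqref{eq:near}, for large $\beta$, a strict majority produces a cavity field of the same sign and of size at least $\Jmin$. So the two dynamics agree in the cube for $T$ steps, except with probability at most $2T(2T+1)^de^{-\beta\Jmin}$.

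The configurations $\zeta^{x,i}$ with $i\ge1$ are fixed by the truncated dynamics. Put $m(y)=\sum_{i\ge2}(y_i-x_i)$. In the cube, $\zeta^{x,0}$ coincides with the configuration that is minus exactly where $m(y)<0$, or $m(y)=0$ and $y_1\le x_1$. Start the truncated dynamics on $\Z^d$ from the latter. Each site of $\{m>0\}$ has at least $d+1$ neighbors in that set, so this set remains plus. Likewise $\{m<0\}$ remains minus. Hence the row $x+\Z e_1$ evolves autonomously.

Index the sites of this row by their levels. By periodicity, we may assume $\lev(x)\in\{-2,-1,0\}$. An updated site $k$ acts as follows.
\begin{itemize}
\item If its left and right neighbors agree, it takes their value.
\item If they are $(-,+)$, it becomes plus with probability $1/(1+e^{-\beta\Delta_k+\eta})$. We call the update \emph{exceptional} if the result differs from the sign of $\Delta_k$. This has probability $o(1)$.
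\item If they are $(+,-)$ and $k\equiv2\pmod3$, it becomes plus with a probability $\pi\ge1/(1+e^\eta)\ge0.49$, by \eqref{eq:anti}.
\end{itemize}
The remaining cases will not be needed. Let $\kappa_j$ be the configuration of the row that is minus exactly on $\{k\le3j\}$. The initial state dominates $\kappa_0$.

\emph{Relaxation of three sites.}
Consider spins $(a,b,c)$ at three consecutive sites congruent to $1,2,0$, with minus to their left and plus to their right. If we suppress exceptional updates, the outer spins do not move. When updated, $a$ and $c$ copy $b$. The spin $b$ copies $c$, except in the \emph{inverted} states $(+,\pm,-)$, where it becomes plus with probability $\pi$. At every step, this chain is absorbed in $(+,+,+)$ or $(-,-,-)$ with probability at least $\vep^2(1-\vep)$. Let $g(a,b,c)$ be the expected final sign.

The drift of $(b+c)/2$ equals $\vep\pi$ in the inverted states, and zero elsewhere. By optional stopping,
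\[
g(a,b,c)=\frac{b+c}2+\vep\pi\,\mE[\text{time spent in inverted states}].
\]
In an inverted state, exactly one of $a,c$ differs from $b$, and the inverted states are left precisely when that spin is updated. A visit therefore has mean length $1/\vep$. In one step, the state $(+,-,+)$ is left with probability at most $3\vep$, and it moves to an inverted state with probability $\vep(1-\vep)$. Consequently,
\begin{equation}\label{eq:g}
g(-,-,+)\ge0,\qquad g(+,-,+)\ge\frac{(1-\vep)\pi}3\ge0.16\,(1-\vep).
\end{equation}

\emph{Drift of the row.}
Put
\[
\alpha_0=\frac\vep{1+e^{\beta\Delta+\eta}},\qquad
\alpha_i=\frac\vep{1+e^{\beta\Delta_i-\eta}}\quad(i=1,2),
\]
so that $\alpha_1\alpha_2/\vep=(e^{3\eta}+o(1))\alpha_0$. We describe a \emph{trial} started from $\kappa_0$. In its first step, only the sites $0$ and $1$ can flip, with probabilities $\alpha_0$ and $\alpha_1$.
\begin{itemize}
\item If neither flips, the trial ends. If both flip, it \emph{fails}.
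\item If only $0$ flips, the sites $(-2,-1,0)$ are in the state $(-,-,+)$, and we let them relax.
\item If only $1$ flips, we wait for the next change. Only the sites $1$ and $2$ can flip, with probabilities $\vep-\alpha_1$ and $\alpha_2$ per step. If only $1$ flips, the trial ends in $\kappa_0$. Otherwise, which has probability $(1+o(1))\alpha_2/\vep$, we let the sites $(1,2,3)$ relax. They start from $(+,-,+)$ with conditional probability $\vep+o(1)$, and from $(-,-,+)$ otherwise.
\end{itemize}
A relaxation lasts until the three spins agree, unless an exceptional update occurs, in which case the trial fails at once. At most five sites can make an exceptional update in any one step, so a relaxation fails with probability $o(1)$.

Throughout a trial, all sites $k>6$ are plus. After a failure we replace the configuration by $\kappa_2$, which only lowers it. Every trial thus ends in some $\kappa_Y$ with $Y\in\{-1,0,1,2\}$, and its duration has an exponential tail, uniformly in large $\beta$. Put $\lambda=\vep(1-\vep)/200$. By \eqref{eq:g} and the choice of $\eta$,
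\begin{align*}
\mP(Y=-1)&\ge\frac{\alpha_0}2\big(1-o(1)\big),\qquad \mP(Y=2)=o(\alpha_0),\\
\mP(Y=1)&\le\frac{\alpha_0}2\Big(e^{3\eta}\big(1-0.16\,\vep(1-\vep)\big)+o(1)\Big)
\le\frac{\alpha_0}2\big(e^{-2\lambda}+o(1)\big).
\end{align*}
It follows that
\[
\mE[e^{\lambda Y}]\le1-\frac{\alpha_0}2(e^\lambda-1)(e^{-\lambda}-e^{-2\lambda})+o(\alpha_0)
\le e^{-cT^{-1/2}}.
\]

Successive trials give i.i.d.\ increments $Y_1,Y_2,\dots$, and the process made of these trials lies below the row. Except with probability $Ce^{-cT^{1/4}}$, each of the first $T+1$ trials lasts at most $T^{1/4}$ steps. The number $n$ of trials completed by time $T$ then lies in $[T^{3/4}-1,T]$. By the exponential Markov inequality and a union bound, $Y_1+\dots+Y_n\le-3$ for all such $n$, except with probability $Ce^{-cT^{1/4}}$. In that case, all sites $k\ge-2$ are plus at time $T$, and $x$ is among them.

\emph{Conclusion.}
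We have shown that
\[
\varrho\le2T(2T+1)^de^{-\beta\Jmin}+Ce^{-cT^{1/4}}\le CT^{d+1}e^{-\beta\Jmin}.
\]
By \eqref{eq:near}, $\Delta\le d(\Jmax-\Jmin)\le\Jmin/(10d^2)$. Also $(d+1)(d+4)\le\frac92d^2$. Therefore
\[
\theta\le CT^{(d+1)(d+4)}e^{-\beta\Jmin}\le Ce^{-\beta\Jmin/10},
\]
and Theorem~\ref{thm:criterion} applies for all large $\beta$.
\end{proof}

\begin{rmk}
\begin{enumerate}[(i)]
\item At zero field, the end of the row meets the same energy barrier in both directions. The asymmetry is entirely in the prefactors. It comes from the inverted states, which the row reaches only after two neighbors have flipped together. An analysis that keeps only the exponential order of the transition probabilities would not detect it.
\item The fields are arbitrary within the bound. In particular, both phases survive every realization of a random field with $\beta|h_x|\le\vep(1-\vep)/20$, also in two dimensions.
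\end{enumerate}
\end{rmk}

\section{Stable phases for periodic update probabilities}\label{sec:rates}

In this section, we take the standard Ising model on $\Z^2$, with $J_{x,y}\equiv1$, and put the asymmetry into the update probabilities. A \emph{cluster} is a translate by $5\Z^2$ of the set
\begin{equation}\label{eq:cluster}
\{a,b,p,q,z\},\qquad a=(-1,1),\ \ b=(0,0),\ \ p=(0,1),\ \ q=(1,0),\ \ z=(1,1).
\end{equation}
Sites in clusters are called \emph{fast}, and the others \emph{slow}. Distinct clusters are at graph distance at least $3$.

\begin{thm}\label{thm:rates}
For every $\vep\in(0,1)$, there is $\vep'_0\in(0,\vep)$ with the following property. Let $\vep_x=\vep$ at the fast sites and $\vep_x=\vep'\in(0,\vep'_0]$ at the slow sites. Then there are $\eta>0$ and $\beta_0$, depending on $\vep$ and $\vep'$, such that the $\vep$-SCA has stable phases at $(\beta,\eta)$ for all $\beta\ge\beta_0$.
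\end{thm}

We first study the dynamics at zero temperature and zero field. Let $\xi_y=\one_{\{\sigma_y=-1\}}$, and let $n_y$ be the number of minus neighbors of $y$. An updated spin becomes minus with probability $\phi(n_y)$, where
\[
(\phi(0),\dots,\phi(4))=(0,0,\tfrac12,1,1).
\]
The next proposition says that a diagonal interface recedes. Its proof combines the counting of corners, familiar from the zero-temperature Glauber dynamics \cite{css95}, with exponential weights like those of \cite{gpr09}. The new point is the identity \eqref{eq:defect}: simultaneous updates in a cluster can change the corner count in one direction only.

\begin{prp}\label{prp:recede}
There are a positive integer $m$ and constants $c,C>0$, depending only on $\vep$, such that the following holds. Let $N$ be a positive multiple of $5m$, and let $x$ be a site of the cylinder $\Z^2/\Z(N,-N)$. Start the zero-temperature dynamics on this cylinder with minus exactly on $\{y:\lev(y)\le\lev(x)\}$. Then, for every $t>0$,
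\[
\limsup_{\vep'\downarrow0}\mP\big(\sigma_x=-1\text{ at time }\lfloor t/\vep'\rfloor\big)\le CNe^{-ct}.
\]
\end{prp}

\begin{proof}
We identify subsets of the cylinder with periodic subsets of $\Z^2$, ordered coordinatewise. A \emph{lower set} is a nonempty proper subset that is closed downwards. Its \emph{trace} is its intersection with the slow sites.

\emph{Averaging over the fast sites.}
Suppose that the set $X$ of minus slow sites is the trace of a lower set. Let $A$ and $A'$ be the smallest and the largest lower sets with this trace. The sites of $A'\setminus A$ are fast, and we call them \emph{free}. Every site that lies below a free site, and outside its cluster, belongs to $A$.

While $X$ is fixed, the clusters are independent finite Markov chains. If $D$ is a lower set with trace $X$, each cluster can reach the state $\xi=\one_D$ from any state. Indeed, update its sites one at a time, those in $D$ by increasing level and the others by decreasing level. So each cluster has a single recurrent class, which is aperiodic and contains all these states. Let $\mu_X$ be the product of the stationary laws. A fast site in $A$ has at least three neighbors in $A$, and a fast site outside $A'$ has at least three neighbors outside $A'$. Hence
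\begin{equation}\label{eq:between}
\one_A\le\xi\le\one_{A'}\qquad\mu_X\text{-almost surely}.
\end{equation}

Let $(X_s)_{s\ge0}$ be the continuous-time chain in which a slow site $y$ flips at rate $\mu_X(|\phi(n_y)-\xi_y|)$. Write $\cL$ for its generator and $P_s$ for its semigroup. If $y\notin X$, its upper neighbors are outside $A'$. By \eqref{eq:between}, it can flip only if both lower neighbors are in $A'$, and then $A'\cup\{y\}$ is a lower set. The case $y\in X$ is symmetric. Thus $X_s$ remains the trace of a lower set. The rate at $y$ depends only on $X$ within distance $10$ of $y$, and it vanishes unless $y$ is within bounded distance of the boundary of $A$.

As $\vep'\downarrow0$, the slow spins at time $\lfloor t/\vep'\rfloor$ converge in law to $X_t$, and the inequalities in \eqref{eq:between} hold at that time with probability tending to one. This is the usual averaging principle. Until the next slow flip, only finitely many clusters and slow sites can move. The clusters enter their recurrent classes in $O(1)$ steps, whereas the slow flip takes order $1/\vep'$ steps. By the ergodic theorem for finite chains, its rescaled time and its position converge in law to those of the first jump of $X_s$. One then iterates, using the strong Markov property.

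If $x\in A'$, then all slow sites at or below $x$ are in $X$, and one of $x$, $x-e_2$, $x-2e_2$ is slow. It therefore suffices to show, for some $\lambda\in(0,\frac12]$ depending only on $\vep$, that
\begin{equation}\label{eq:goal}
\mE[\Psi(X_t)]\le CNe^{-ct},\qquad\text{where}\quad
\Psi(X)=\sum_{y\in X}w_y,\quad w_y=e^{\lambda(\lev(y)-\lev(x))}.
\end{equation}
Until $\lambda$ is fixed, constants are independent of $\lambda$ and $N$. At a fast site $y$, stationarity gives $\mu_X(\phi(n_y)-\xi_y)=0$. Hence
\begin{equation}\label{eq:G}
\cL\Psi(X)=\mu_X(G_\lambda),\qquad\text{where}\quad
G_\lambda(\xi)=\sum_yw_y\big(\phi(n_y)-\xi_y\big),
\end{equation}
and the sum now runs over all sites.

\emph{The contribution of $A$.}
Divide the cylinder into columns $\{y_1-y_2=u\}$, $u\in\Z/2N\Z$. Let $k_u$ be the level of the top site of $A$ in column $u$, and let $Z_u$ be its weight. Put $Z=\sum_uZ_u$. We have $|k_{u+1}-k_u|=1$. Call $u$ a \emph{peak} or a \emph{valley} if it is a local maximum or minimum of $k_u$. For $\xi=\one_A$, the only nonzero terms of $G_\lambda$ come from the top sites of the peaks and from the sites just above the valleys. Thus
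\[
G_\lambda(\one_A)=\frac14\sum_uZ_u(k_{u+1}-2k_u+k_{u-1})+\frac{e^{2\lambda}-1}2\sum_{u\text{ valley}}Z_u .
\]
In particular, $G_0$ vanishes on every lower set. Summation by parts turns the first sum into $-\sum_u|Z_{u+1}-Z_u|\le-\lambda Z/2$. Therefore
\begin{equation}\label{eq:GA}
G_\lambda(\one_A)\le-\frac\lambda8Z+C\lambda\sum_{u\text{ valley}}Z_u .
\end{equation}

\emph{The contribution of a cluster.}
Suppose that $\xi$ satisfies the inequalities in \eqref{eq:between} and differs from $\one_A$ only in the cluster \eqref{eq:cluster}. We claim that
\begin{equation}\label{eq:defect}
G_0(\xi)-G_0(\one_A)=-\tfrac12\,\xi_z(1-\xi_a)(1-\xi_b).
\end{equation}
The left-hand side is the change in $\sum_y(\phi(n_y)-n_y/4)$. It is therefore the sum of two parts, one depending only on the spins of even level and the other only on those of odd level. Passing from one lower set to another by adding a single site affects only one part and leaves $G_0$ unchanged. So each part vanishes separately whenever $\xi$ agrees with a lower set on the relevant parity class.

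The odd sites $p,q$ are incomparable. Hence, on the odd sites, $\xi$ agrees with the lower set generated by $A$ and the minus spins among $p,q$, and the odd part vanishes. The even sites $a,b$ are incomparable and lie below $z$. So the even part vanishes in the same way, unless $z$ is free, $\xi_z=1$ and $\xi_a\xi_b=0$.

In that case, the even part equals the effect of changing $\xi_z$ from $0$ to $1$. Since $z$ is free, the slow site $(1,-1)$ is minus and the slow sites above $z$ are plus. The site $(0,2)$ is plus, because otherwise $a,b\in A$. Put $r=\xi_{(2,0)}$, and note that $r=1$ implies $b\in A$. Let $f(n)=\phi(n+1)-\phi(n)-\frac14$, so that $f(0)=f(3)=-\frac14$ and $f(1)=f(2)=\frac14$. The four neighbors of $z$ contribute
\[
f(r)+f(0)+f(\xi_a+\xi_b)+f(1+\xi_b+r).
\]
This is $0$ for $(\xi_a,\xi_b,r)=(0,1,0)$, $(0,1,1)$ and $(1,0,0)$, and it is $-\frac12$ for $(0,0,0)$. This proves \eqref{eq:defect}.

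Call a cluster \emph{open} if all five of its sites are free. In an open cluster, the event $\{\xi_z=1,\ \xi_a=\xi_b=0\}$ has a stationary probability $2c_0>0$ that depends only on $\vep$. To see this, start from the recurrent state in which only $z$ is plus. Each of $p,q,z$ has exactly two minus neighbors, so all three can flip simultaneously. Now $a$ and $b$ have exactly two minus neighbors, so they can flip while $z$ is not updated.

Each term of $G_\lambda$ involves at most one cluster, so the contributions of the clusters add up. Let $w_\cC$ be the weight of the site $b$ of a cluster $\cC$. Near $\cC$, all weights are $(1+O(\lambda))w_\cC$. If $\cC$ has free sites, a minimal one lies just above a valley of $A$, and we charge the error $O(\lambda)w_\cC$ to that valley. From \eqref{eq:G}--\eqref{eq:defect} we obtain, for a constant $C_0\ge1$,
\begin{equation}\label{eq:drift}
\cL\Psi\le-\frac\lambda8Z+C_0\lambda\sum_{u\text{ valley}}Z_u-c_0F,
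\qquad\text{where}\quad F=\sum_{\cC\text{ open}}w_\cC .
\end{equation}

\emph{Many valleys produce an open cluster.}
Fix an integer $m\ge320C_0$, and assume $\lambda\le1/(2m)$. Divide the columns into windows of $m$ consecutive columns. Within a window, the weights $Z_u$ differ by a factor of at most $2$. Call a window \emph{rough} if it has more than $m/(32C_0)$ valleys, and let $Z^{\rm r}$ be the sum of $Z_u$ over the rough windows. Then
\begin{equation}\label{eq:valleys}
C_0\sum_{u\text{ valley}}Z_u\le\frac Z{16}+C_0Z^{\rm r}.
\end{equation}
We claim that, for some $c_1>0$,
\begin{equation}\label{eq:steer}
P_sF\ge c_1Z^{\rm r}\qquad(\tfrac12\le s\le1).
\end{equation}

The sites just above the valleys of a rough window form an antichain of more than ten sites. The two extreme ones are opposite corners of a rectangle $\Pi$, whose sides contain between $11$ and $m$ sites. So $\Pi$ contains a cluster $\cC$. Outside $\Pi$, the sites lying below a site of $\Pi$ are in $A$, and those lying above one are not. Hence $A\cap\Pi$ may be replaced by any downward closed subset of $\Pi$, and the result is a lower set. Choose the sites of $\Pi\setminus\cC$ that lie below some site of $\cC$. This set is downward closed in $\Pi$, because any site between two sites of $\cC$ belongs to $\cC$. For the resulting trace, $\cC$ is open.

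We can pass from $A$ to the new lower set through at most $m^2$ lower sets, changing one site of $\Pi$ at a time. Each change of a slow site has positive rate, since the indicators of these lower sets are recurrent states. The rates are at most $1$ and take finitely many values. Therefore, with probability bounded below, these flips occur by time $\frac12$ and no other flip occurs within distance $10$ of $\Pi$ before time $1$. Different windows give different clusters, and $w_\cC$ is comparable to the weights of its window. This proves \eqref{eq:steer}.

\emph{A Lyapunov function.}
Define
\[
\tilde\Psi=\Psi-c_0\int_0^1(1-s)P_sF\,ds,\qquad\text{so that}\quad
\cL\tilde\Psi=\cL\Psi+c_0F-c_0\int_0^1P_sF\,ds .
\]
Each jump changes $A$ at boundedly many sites near its boundary. Hence $\cL Z\le CZ$, and all the expectations here are finite. Since $F\le CZ$, we get $P_sF\le CZ$ for $s\le1$. Among any three consecutive sites of a column one is slow, so $cZ/\lambda\le\Psi\le Z/\lambda$.

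Now fix $\lambda\le1/(2m)$ so small that $\Psi/2\le\tilde\Psi\le\Psi$ and $C_0\lambda\le c_0c_1/2$. By \eqref{eq:drift}--\eqref{eq:steer},
\[
\cL\tilde\Psi\le-\frac\lambda{16}Z\le-\frac{\lambda^2}{16}\tilde\Psi .
\]
Since $\Psi(X_0)\le2N/\lambda$, this gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For $t\ge1$, put $k=\lceil4^6e^2t\rceil$, $R=6k$ and $T=\lfloor t/\vep'\rfloor$, and take $m_1=m_2=1$. We first estimate $\varrho$ at zero temperature and zero field. A self-avoiding path of $R$ sites contains at least $k$ slow sites. So the event \eqref{eq:fastpath} has probability at most
\[
4^R\binom Tk(\vep')^k\le\Big(\frac{4^6et}k\Big)^k\le e^{-t}.
\]
Outside this event, the spin at $x$ at time $T$ does not depend on anything outside the cube. For $j=1,2$ we may then compare with the dynamics on $\Z^2$, which fixes $\zeta^{x,j}$. For $j=0$ we compare with the cylinder, taking for $N$ the least multiple of $5m$ that exceeds $2R+2$. There are only finitely many sites $x$ up to periodicity, so Proposition~\ref{prp:recede} gives
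\[
\limsup_{\vep'\downarrow0}\,C_2R^{15}\varrho\le Ct^{15}\big(e^{-t}+te^{-ct}\big).
\]
Fix $t$ so large, and then $\vep'_0$ so small, that $C_2R^{15}\varrho\le1/64$ for all $\vep'\le\vep'_0$.

For a given $\vep'$, a fault depends on finitely many updates. Their probabilities converge to the zero-temperature ones as $\beta\to\infty$ and $\eta\downarrow0$. Hence \eqref{eq:theta} holds for some $\eta>0$ and all large $\beta$.
\end{proof}

\begin{rmk}
The Hamiltonian in Theorem~\ref{thm:rates} has all the symmetries of the square lattice. Only the frequencies at which the sites are updated are uneven. For the Glauber dynamics, changing these frequencies leaves every Gibbs measure stationary.
\end{rmk}

\section{Comparisons and open problems}\label{sec:comp}

Take either family of models, with a uniform field satisfying $0<\beta|h|\le\eta$. By the Lee--Yang theorem and the argument of \cite{lml72}, the Gibbs measure is unique. The continuous-time Glauber dynamics, with any positive periodic rates, is squeezed between the finite-volume dynamics with plus and minus boundary conditions. It therefore converges to this measure from every initial state (cf.\ \cite[Chapter~IV]{lig85}). The same argument gives a unique stationary measure for $\vep\equiv1$, because that dynamics splits into two independent heat-bath chains that update the two sublattices in turn. In contrast, the $\vep$-SCA has two phases, and one of them is magnetized against the field. The bound $\vep(1-\vep)/20$ in Theorem~\ref{thm:couplings} tends to zero at both ends of the interval, in agreement with this.

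For the algorithm, the ratchet has a benefit and a cost. Droplets are removed at a positive speed, so a box with plus boundary condition equilibrates in order $L$ steps. For the Glauber dynamics at zero field, motion by curvature predicts order $L^2$ sweeps. On the other hand, a droplet of the phase favored by a weak field is removed just as surely, and this is what makes the torus exponentially slow.

Three questions remain open. The first is whether $\nu^+\ne\nu^-$ at low temperature and zero field when $J_{x,y}$ and $\vep_x$ are both constant. By Remark~\ref{rmk:criterion}(ii), this needs a different idea. The second is the exact width of the coexistence region, for which we have only lower bounds. The third is whether the ratchet also acts during annealing in disordered models, and whether it contributes to the performance observed in \cite{source}.

\end{document}
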